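# Stability of VIF Regression: The Sharp Error Exponent and a Collinearity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

VIF regression estimates every variance inflation factor from one subsample of $m$ observations. For Gaussian data, Lin, Foster, and Ungar bounded the chance that it misses a given important variable by $O(1/m)$. We show that the chance of missing *any* important variable among $p$ candidates is at most $\exp\{-mH+O(V^{1/2}m^{3/4}\log p)\}$, where $V$ bounds the variance inflation factors and $H$ is explicit. The bound accounts for the dependence between the subsample and the selected model, and it does not involve the size of that model. Over the class of testing rules we treat, the exponent $H$ is optimal. So is the power of $V$: for $p$ polynomial in $m$, a miss is exponentially unlikely when $V\le m^{1/2-\epsilon}$, and can be almost certain when $V=m^{1/2+\epsilon}$.

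KEY WORDS: Variable selection; streamwise regression; variance inflation factor; adaptive data analysis.

## 1 INTRODUCTION

In a large regression problem, the costly part of testing a predictor is adjusting it for the variables already chosen. VIF regression (Lin, Foster, and Ungar 2011) makes this adjustment on a subsample of $m$ of the $n$ observations. It passes once over the $p$ candidates and adds a variable when its approximate $t$-ratio exceeds a critical value set by an $\alpha$-investing rule (Foster and Stine 2008). We ask how large $m$ must be for this shortcut to lose no signal.

Lin et al. call a variable important, and write $\mathbf x\in\mathcal S_{2\log p,\eta}$, if its exact squared $t$-ratio exceeds $2(1+\eta)\log p$ in every model. They call a rule $\eta'$-patient if it can test the $i$th candidate at level at least $i^{-(1+\eta')}$. Their Theorem 1(3) states that, for Gaussian predictors, $\eta'=\eta(1-\eta)/2$ and large $m$, each important variable enters the selected model $\hat{\mathcal C}_{\rm VIF}$ with probability $1-O(1/m)$.

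That rate is too slow to cover many variables at once. Its proof also treats the subsample as independent of the current model, whereas the algorithm draws the subsample once and uses it to choose that model.

We address both points. Put

$$H(c)=\log\frac{1+c}{2\sqrt c},\qquad \Delta=V^{1/2}m^{3/4}\log p .$$

If the population variance inflation factors are at most $V$ and $n\ge Cm\log p$, we prove for the unmodified algorithm that

$$P\big(\mathcal S_{2\log p,\eta}\subset\hat{\mathcal C}_{\rm VIF}\big)\ge 1-\exp\{-mH(c)+C\Delta\},\qquad c=\min\Big\{2,\frac{1+\eta}{1+\eta'}\Big\}. \tag{1}$$

Any $\eta'<\eta$ is allowed. Once $m\gg V^2\log^4p$, reusing the subsample costs nothing in the exponent, however many variables are selected.

### 1.1 Related Work

Dupuis and Victoria-Feser (2013) made VIF regression robust to outliers, keeping a subsample of size 200. Johnson, Stine, and Foster (2015) proved approximation guarantees for a multi-pass relative. We know of no later bound on the subsampling error in the stability theorem.

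The closest general tools are subspace embeddings and restricted isometries (Baraniuk et al. 2008; Woodruff 2014). They control all models of size $q$ at once, and need $m$ of order $q\log(p/q)$. Counting the possible runs, as in the description-length bounds of Dwork et al. (2015), gives the same order. Our Theorem 1(1) is a bound of this kind with the best exponent in $m$. The main result, Theorem 1(2), removes the term $q\log(p/q)$.

Reusable holdout methods improve on counting by adding noise (Dwork et al. 2015), but VIF regression adds none. A similar dependence arises when a sketch is recycled in pivoted QR (Duersch and Gu 2017; Martinsson et al. 2017). Hardt and Woodruff (2013) showed that adaptive queries can defeat a linear sketch, and our lower bound is in that spirit.

### 1.2 Our Approach

Consider the one direction of the subsample that determines the residual norm of the variable being tested. We show that the earlier decisions can be reproduced without it, using two devices:

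- A random *veto* discards the candidates on which that direction had a large effect. This adapts the shifted Gaussian of PAC-Bayes margin bounds (Langford and Shawe-Taylor 2002).
- A slightly *larger subsample* keeps all other discarded candidates out. As in the sparse vector technique (Dwork and Roth 2014), one perturbation protects every negative decision.

Both devices have a small likelihood ratio, and this cost replaces the count of models.

Section 2 describes the subsample as a random projection and treats a fixed model. Section 3 handles reuse. Sections 4 and 5 give the accuracy and stability guarantees, and Section 6 gives the lower bounds.

## 2 SUBSAMPLING AND RANDOM PROJECTION

### 2.1 The Setting

The rows of $(\mathbf X,\mathbf y)$ are i.i.d. multivariate normal with arbitrary, possibly singular, covariance. This includes the normal linear model with Gaussian predictors. The subsample is chosen independently of the data. Throughout, $p,m\ge3$, $n\ge3m$, $1<c\le2$ and $V\ge1$. The letter $C$ denotes a sufficiently large absolute constant that may change from line to line.

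Put $N=n-1$ and $d=m-1$. Center the data, identify the space of centered vectors with $\mathbb R^N$, and scale each $\mathbf x_i$ to unit length. A model $M$ is a set of indices; we also write $M$ for the span of its variables, and $P_E$ for projection onto a subspace $E$. The exact statistics for adding $\mathbf x_i$ to $M$ are

$$\rho^2=\operatorname{dist}^2(\mathbf x_i,M),\qquad t^2=\frac{SSE_M-SSE_{M\cup\{i\}}}{SSE_M/(n-|M|-1)},$$

with $t=0$ if the ratio is undefined. The variance inflation factor is $1/\rho^2$.

Let $U$ be the $d$-dimensional space of centered vectors supported on the subsample. Regressing $\mathbf x_i$ on $M$ and an intercept within the subsample gives

$$\hat\rho^2=1-R^2=\frac{\|P_{U\cap M^\perp}\mathbf x_i\|^2}{\|P_U\mathbf x_i\|^2},\qquad \hat t=t\rho/\hat\rho .$$

Write $M_i$ for the model in place when $\mathbf x_i$ is tested. A *rule* assigns a critical value $\tau=\tau(i,M_i)>0$. Every $\alpha$-investing rule based on past decisions has this form. The candidate is included exactly when

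$$\hat\rho^2<b(i,M_i):=t^2\rho^2/\tau^2 . \tag{2}$$

A *$c$-miss* occurs if a candidate is discarded although $t^2>c\tau^2$. It forces $\rho>0$ and $\hat\rho^2>c\rho^2$. The test of $\mathbf x_i$ is *$V$-regular* if every previously discarded candidate has variance inflation factor at most $V$ with respect to $M_i\cup\{i\}$. This does not restrict the inflation factor of $\mathbf x_i$ itself.

The law of the centered data is invariant under rotations of $\mathbb R^N$. Rotating the data has the same effect on all these statistics as rotating $U$ in the opposite direction. We may therefore *fix the data and take $U$ to be a uniformly random $d$-dimensional subspace*. The numbers $b(i,M)$ are then constants. If $|M_i|\ge d$, then $\hat\rho=0$ almost surely and no miss occurs.

We use some standard facts. If $E$ is a uniform $s$-dimensional subspace of $\mathbb R^{N'}$ and $u$ is a unit vector, then $W=\|P_Eu\|^2$ is Beta$(s/2,(N'-s)/2)$. Its moments are $\mathrm E\,W^r=\prod_{j<r}(s+2j)/(N'+2j)$, and comparison with those of $\chi^2_s$ gives

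$$\mathrm E\,e^{N'W/4}\le 2^{s/2}. \tag{3}$$

By Dasgupta and Gupta (2003, Lemma 2.2), $P(W\le\beta s/N')$ for $\beta<1$ and $P(W\ge\beta s/N')$ for $\beta>1$ are at most

$$\exp\{s(1-\beta+\log\beta)/2\}. \tag{4}$$

For $\beta=1/2$ this is below $e^{-s/12}$.

### 2.2 Decomposing the Subsample

Given $M$, write $U=U_1\oplus U_0$, where $U_1=P_UM$ and $U_0=U\cap M^\perp$.

**Proposition 1.** *Let $M'\subset M$, and let $U'$ be a subspace with $P_{U'}M=P_UM$. Consider $\hat\rho$ for a candidate $\mathbf x$ and the model $M'$. Replacing $U$ by $U'$ leaves $\hat\rho$ unchanged if $\mathbf x\in M$, and does not decrease it if $\|P_{U'\cap M^\perp}\mathbf x\|\ge\|P_{U_0}\mathbf x\|$.*

*Proof.* Since $U_0\perp M'$,

$$\hat\rho^2=\frac{\|P_{U_1\cap M'^\perp}\mathbf x\|^2+\|P_{U_0}\mathbf x\|^2}{\|P_{U_1}\mathbf x\|^2+\|P_{U_0}\mathbf x\|^2}.$$

This is nondecreasing in $\|P_{U_0}\mathbf x\|$, which vanishes for $\mathbf x\in M$. □

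Now fix $M$ of dimension $k<d$ and a unit vector $z\perp M$, and put $M^+=M+\operatorname{span}(z)$. Given $U_1$, invariance shows that $U_0$ is a uniform $(d-k)$-dimensional subspace of $L=(M+U_1)^\perp$, which has dimension $N-2k$. Define

$$\hat z=\frac{P_Lz}{\|P_Lz\|},\qquad B=\|P_{U_0}\hat z\|^2,\qquad a=\frac{P_{U_0}\hat z}{\sqrt B}=\sqrt B\,\hat z+\sqrt{1-B}\,\xi,\qquad U_2=U\cap(M^+)^\perp .$$

Then $U=U_1\oplus\operatorname{span}(a)\oplus U_2$.

The orthogonal maps of $L$ that fix $\hat z$ preserve $B$ and act transitively on the pairs $(\xi,U_2)$. Hence, given $(U_1,U_2)$, the variables $B$ and $\xi$ are independent. The first is Beta$((d-k)/2,(N-d-k)/2)$. The second is uniform on the unit sphere of

$$J=(M^++U_1+U_2)^\perp,\qquad \dim J=N-d-k .$$

Draw a conditionally independent copy $(\tilde B,\tilde\xi)$, form $\tilde a$ from it, and set

$$\tilde U=U_1\oplus\operatorname{span}(\tilde a)\oplus U_2 .$$

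The subspace $\tilde U$ is uniform and independent of $B$, and $\tilde B$ is independent of $U$.

### 2.3 A Fixed Model

**Proposition 2.** *For a fixed model of dimension $k<d$ and a fixed candidate $\mathbf x_i$ with $\rho>0$,*

$$P(\hat\rho^2\ge c\rho^2)\le 8e^{-(m-2)H(c)}.$$

*Proof.* Let $z$ be the normalized residual of $\mathbf x_i$ on $M$. Put $D=\|P_U\mathbf x_i\|^2$ and $\tilde D=\|P_{\tilde U}\mathbf x_i\|^2$. Then

$$\frac{\hat\rho^2}{\rho^2}=\frac{\|P_Lz\|^2B}{D},\qquad D=\|P_{U_1}\mathbf x_i\|^2+\rho^2\|P_Lz\|^2B . \tag{5}$$

The second formula holds also for $\tilde D$ and $\tilde B$, so $\tilde B\le B$ implies $\tilde D\le D$.

Let $\mu_k$ be the median of $B$. Given $U$, we have $\tilde B\le\mu_k$ with probability $1/2$. Splitting according to whether $B\ge\mu_k$ gives, for any event $A$ determined by $U$,

$$P(A,\ \hat\rho^2\ge c\rho^2)\le 2P(A,\ B\ge c\tilde D)+P(A,\ cD\le\mu_k). \tag{6}$$

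Since $\tilde D$ has the law of $D$ and is independent of $B$, we also have $P(cD\le\mu_k)\le2P(B\ge c\tilde D)$. It remains to prove

$$P(B\ge c\tilde D)\le 2e^{-(m-2)H(c)}. \tag{7}$$

Put $u=(c-1)/(c+1)$ and $r=\lfloor u(d-1)/2\rfloor$. As $N\ge3d$, we have $(d-k+2j)/(N-2k+2j)\le(d+2j)/(N+2j)$ for $j\le r$. Therefore

$$\mathrm E(B/\tilde D)^r\le\prod_{j=1}^r\frac{d+2j-2}{N+2j-2}\cdot\frac{N-2j}{d-2j}\le\exp\sum_{j=1}^r g\Big(\frac{2j-1}{d-1}\Big),\qquad g(v)=\log\frac{1+v}{1-v}.$$

The function $g$ is convex and nonnegative on $[0,1)$. Markov's inequality and the midpoint rule give

$$\log P(B\ge c\tilde D)\le\frac{d-1}2\int_0^u\{g(v)-\log c\}\,dv+\log c ,$$

where the last term pays for rounding $r$. The integral equals $\log(1-u^2)=-2H(c)$. □

## 3 REUSING THE SUBSAMPLE

Put $k_0=\lfloor m-2\sqrt m\rfloor$. Call $(M,z)$ *admissible at time $i$* if:

- $M\subset\{1,\dots,i-1\}$ consists of at most $k_0$ linearly independent variables;
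- $z\perp M$ is a unit vector; and
- $\operatorname{dist}^2(\mathbf x_j,M^+)\ge1/V$ for all $j<i$ with $j\notin M$.

The next result says that an admissible model chosen by the algorithm behaves like a fixed one, up to a factor $e^{C\Delta}$.

**Proposition 3.** *Let $n\ge Cm\log p$. Fix $i$ and a family $\mathcal A$ of models, each with a vector $z_M$ such that $(M,z_M)$ is admissible at time $i$. Let $B_M$ be the corresponding variable $B$.*

*(1) For any Borel sets $\mathcal B_0,\mathcal B_1,\dots$,*

$$P\big(M_i\in\mathcal A,\ B_{M_i}\in\mathcal B_{|M_i|}\big)\le e^{C\Delta}\Big\{\max_{M\in\mathcal A}P(B_M\in\mathcal B_{|M|})+e^{-m}\Big\}.$$

*(2) If each $z_M$ is the normalized residual of $\mathbf x_i$ on $M$, then at the test of $\mathbf x_i$,*

$$P(M_i\in\mathcal A,\ \hat\rho^2\ge c\rho^2)\le e^{-mH(c)+C\Delta}.$$

*Proof.* Let $f_M=1\{B_M\in\mathcal B_{|M|}\}$ in case (1), and $f_M=1\{B_M\ge c\tilde D\}$ in case (2). We show that

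$$\sum_{M\in\mathcal A}\mathrm E\big[1\{M_i=M\}f_M\big]\le e^{C\Delta}\Big\{\max_{M\in\mathcal A}\mathrm Ef_M+e^{-m}\Big\}. \tag{8}$$

This is part (1). Part (2) follows from (8), (7) and (6) with $A=\{M_i=M\}$, because the last terms of (6) sum to at most $\sum_kP(cD\le\mu_k)\le4me^{-(m-2)H(c)}$.

We may assume $\Delta\le m/C_0$ for a large absolute constant $C_0$, since otherwise (8) is trivial. Set

$$\ell=\lceil V^{1/2}m^{1/4}\rceil,\qquad \sigma^2=\frac{\ell}{64V\log 8p},\qquad T^2=2\sigma^2\log8p=\frac{\ell}{32V},\qquad K=8\ell\sqrt m\log p .$$

Then $m$ is large, $\ell\le\sqrt m$, $\sigma^2\ge24$, and both $K$ and $m/\sigma^2$ are $O(\Delta)$. In Steps 1–4, fix $M\in\mathcal A$ of size $k$ and use the notation of Section 2.2.

*Step 1: enlarging the subsample.* Given $(U,\tilde U)$, draw a uniform $\ell$-dimensional subspace $Z$ of $(M^++\tilde U)^\perp$, and put $U'=\tilde U\oplus Z$. Then $U'$ is independent of $B$. We compare its law with the uniform law in dimension $d+\ell$.

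For a subspace $E$, let $\Gamma(E)$ be the compression of $P_E$ to $M^+$, a matrix of order $k+1$. For a uniform $s$-dimensional $E$ with $k<s<N-k$, it has the matrix beta density (Muirhead 1982, Section 3.3)

$$\pi_s(\Gamma)=e^{-\psi(s)}(\det\Gamma)^{(s-k-2)/2}\det(I-\Gamma)^{(N-s-k-2)/2}.$$

Up to a constant not depending on $s$, $\psi(s)$ is the sum over $j=0,\dots,k$ of the log-gamma function at $(s-j)/2$ and at $(N-s-j)/2$.

Both laws being compared are invariant under the orthogonal maps that fix $M^+$ pointwise. The matrix $\Gamma(E)$ determines the orbit of $E$, since it determines the Gram matrices of the projections of a basis of $M^+$ onto $E$ and $E^\perp$. Moreover $\Gamma(U')=\Gamma(\tilde U)$, because $Z\perp M^+$. Hence the density of $U'$ with respect to the uniform law is $R=\pi_d(\Gamma)/\pi_{d+\ell}(\Gamma)$.

For $s\in[d-\sqrt m,d+\ell]$, both $s-k$ and $N-s-k$ are at least 2. The trigamma function is at most $2/x$ for $x\ge1$, so on this interval $\psi''\le2\log(k+2)\le4\log p$. With $r=\sqrt m/\ell\ge1$, Taylor's theorem gives

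$$\log\mathrm ER^r=\psi(d-r\ell)-\psi(d)+r\{\psi(d+\ell)-\psi(d)\}\le2(r^2+r)\ell^2\log p\le4m\log p .$$

Since $rK=8m\log p$, we get $P(R>e^K)\le p^{-4m}$.

*Step 2: an exceptional event.* Let $\mathcal E_M$ be the event that $R>e^K$, or $B>1/2$, or $\operatorname{dist}^2(\mathbf x_j,M^++\tilde U)<1/(2V)$ for some $j<i$ outside $M$. The projection of $\tilde U$ onto $(M^+)^\perp$ is a uniform $d$-dimensional subspace of that space. Admissibility and (3) therefore give

$$P(\mathcal E_M)\le p^{-4m}+(p+1)2^{m/2}e^{-N/12}.$$

There are at most $p^m$ models in $\mathcal A$, so $\sum_MP(\mathcal E_M)\le e^{-m}$.

*Step 3: reproducing the run.* Given everything so far, draw independently $\nu\sim N(0,\sigma^2I-P_J)$ and a chi variable $\chi$ with $\dim J$ degrees of freedom. Put

$$\zeta=\nu+\frac{\chi\,a}{\sqrt{1-B}} .$$

The *vetoed run* with inputs $(U',\zeta)$ discards $\mathbf x_j$ if $|\langle\zeta,\mathbf x_j\rangle|>T$. Otherwise it applies (2), with $\hat\rho$ computed from $U'$. This procedure is defined without reference to $M$. Let $M_i'(U',\zeta)$ be its model at time $i$.

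Condition on $(U,\tilde U)$ outside $\mathcal E_M$. The following three events are conditionally independent.

- (a) $\|P_Z\mathbf x_j\|^2\ge\ell/(4VN)$ for all $j<i$ outside $M$. By (4), this has probability at least $1-pe^{-\ell/12}\ge1/2$.
- (b) $N/2\le\chi^2\le2N$. This has probability at least $1/2$.
- (c) $\langle\nu,\hat z\rangle\le0$ and $\max_j|\langle\nu,\mathbf x_j\rangle|\le T$. This has probability at least $1/2-2pe^{-T^2/(2\sigma^2)}=1/4$.

Suppose all three hold and $M_i=M$. No variable of $M$ is vetoed, because $a\perp M$. If $j<i$ lies outside $M$ and is not vetoed, then

$$\langle a,\mathbf x_j\rangle^2\le\frac{4T^2}{\chi^2}\le\frac{\ell}{4VN}\le\|P_Z\mathbf x_j\|^2 .$$

Consequently

$$\|P_{U'\cap M^\perp}\mathbf x_j\|^2\ge\|P_{U_2}\mathbf x_j\|^2+\|P_Z\mathbf x_j\|^2\ge\|P_{U_0}\mathbf x_j\|^2 .$$

Also $P_{U'}M=U_1$. By Proposition 1 and induction on $j$, the vetoed run repeats every decision before time $i$. Thus $M_i'(U',\zeta)=M$.

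*Step 4: making the inputs independent.* Write $\zeta=\zeta_0+h\hat z$, where $\zeta_0=\nu+\chi\xi$ and $h=\chi\sqrt{B/(1-B)}$. Given $(B,\tilde U,Z)$, the vector $\chi\xi$ is $N(0,P_J)$. So $\zeta_0\sim N(0,\sigma^2I)$ is independent of $(B,U')$.

Since $\hat z\perp J$, the coordinate $\langle\nu,\hat z\rangle$ is $N(0,\sigma^2)$ and is independent of all the other variables, including the rest of $\nu$. On the event that it is nonpositive, shifting it by $h$ multiplies its density by at most $e^{h^2/(2\sigma^2)}$. On (b) and outside $\mathcal E_M$, this factor is at most $w(B)=e^{2NB/\sigma^2}$. Step 3 now gives

$$\mathrm E\big[1\{M_i=M\}f_M\big]\le P(\mathcal E_M)+16\,\mathrm E\big[w(B)f_M\,1\{R\le e^K\}\,1\{M_i'(U',\zeta_0)=M\}\big].$$

Here $f_M$ is a function of $(k,B,U')$, because in case (2) we have $\mathbf x_i\in M^+$ and so $\tilde D=\|P_{U'}\mathbf x_i\|^2$. By Step 1, the last expectation is at most

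$$e^K\,\mathrm E_Q\big[w(B)f_M\,1\{M_i'(U',\zeta_0)=M\}\big],$$

where under $Q$ the variables $B,U',\zeta_0$ are independent and $U'$ is uniform.

*Step 5: summing over models.* The law $Q$ depends on $M$ only through $k$, and the events $\{M_i'=M\}$ are disjoint. The $Q$-expectations for models of size $k$ therefore sum to at most $\mathrm E_Q[w(B)f_M]$.

Under $Q$, $\|P_{U'}\mathbf x_i\|^2$ is stochastically larger than $D$, so $\mathrm E_Qf_M\le\mathrm Ef_M$ in both cases. Split at $NB=18m$, and use $w(B)\le e^{NB/12}$ together with $\mathrm Ee^{NB/6}\le2^{m/2}$, which follows from (3). This yields

$$\mathrm E_Q[w(B)f_M]\le e^{36m/\sigma^2}\,\mathrm Ef_M+2^{m/2}e^{-3m/2}.$$

Summing over the at most $m$ sizes and adding the bound of Step 2 proves (8). □

## 4 ACCURACY

Proposition 3 controls the approximate $t$-ratio on both sides along the run, after a correction for the degrees of freedom used in the subsample.

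**Proposition 4.** *Let $0<\epsilon\le1$ and $n\ge Cm\log p/\epsilon$. With probability at least $1-\exp(-\epsilon^2m/C+C\Delta)$, every $V$-regular test with $\rho>0$ and $|M_i|\le m/2$ satisfies*

$$e^{-\epsilon}t^2\le\Big(1-\frac{|M_i|}{m-1}\Big)\hat t^{\,2}\le e^{\epsilon}t^2 .$$

*Proof.* We bound the three factors in (5), writing $k=|M_i|$.

First, $\|P_Lz\|^2\ge\operatorname{dist}^2(z,M+U)$. By (3), this is at least $1-\epsilon/10$ for all pairs $(i,M)$ concerned, except with probability $p^m2^{m/2}e^{-\epsilon N/60}\le e^{-m}$.

Second, by (4), $ND/d$ is within $\epsilon/10$ of 1 for every candidate, except with probability $2pe^{-\epsilon^2m/C}$.

Third, by (4) and Proposition 3(1), $(N-2k)B/(d-k)$ is within $\epsilon/10$ of 1 at all the tests concerned, except with probability $\exp(-\epsilon^2m/C+C\Delta)$. Since $2k/N\le\epsilon/10$, the claim follows. □

For fixed $\epsilon$, a subsample of size $2q+O(V^2\log^4p)$ is thus accurate on regular tests up to model size $q$.

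## 5 STABILITY

**Theorem 1.** *The following hold for every covariance matrix and every rule.*

*(1) For $q<p$, the probability of a $c$-miss at some test with $|M_i|\le q$ is at most*

$$8\Big(\frac{ep}{q+1}\Big)^{q+1}e^{-(m-2)H(c)} .$$

*(2) If $n\ge Cm\log p$, the probability of a $c$-miss at some $V$-regular test is at most*

$$\exp\big\{-mH(c)+CV^{1/2}m^{3/4}\log p\big\}.$$

*(3) Suppose the algorithm instead moves to a new subsample, disjoint from the earlier ones, after each inclusion. If $n\ge(q+3)m$ and $0<\epsilon<1-1/c$, the probability of a $c$-miss at some test with $|M_i|\le q$ is at most*

$$pq\big\{8e^{-(m-2)H((1-\epsilon)c)}+e^{qm-\epsilon(n-1)/4}\big\}.$$

*Proof.* (1) Apply Proposition 2 to each pair $(i,M)$ with $M\subset\{1,\dots,i-1\}$ and $|M|\le q$. There are $\sum_{k=1}^{q+1}\binom pk\le\{ep/(q+1)\}^{q+1}$ such pairs.

(2) We may assume that $m$ is large. For tests with $|M_i|\le k_0$, regularity gives admissibility. Apply Proposition 3(2) and sum over $i$.

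Now suppose a $c$-miss occurs at a regular test with $k_0<|M_i|<d$. Let $i_0$ be the time just after the $k_0$th inclusion, and write $M_i=M_{i_0}\cup M'$. Then $|M'|\le2\sqrt m$, so there are at most $e^{C\Delta}$ possible triples $(i,i_0,M')$. Fix one.

For each model $M$ of size $k_0$ at time $i_0$, let $z_M$ be the normalized residual of $\mathbf x_i$ on $M\cup M'$, when this is nonzero. Let $\mathcal A$ collect the models for which $(M,z_M)$ is admissible at time $i_0$. Regularity implies $M_{i_0}\in\mathcal A$, since $M^+$ lies in the span of $M\cup M'\cup\{i\}$. With $M=M_{i_0}$, the miss implies

$$D\le\|P_{U\cap M_i^\perp}z_M\|^2\le\|P_{U\cap M^\perp}z_M\|^2\le B_M .$$

Hence $D\le d/(2N)$ or $B_{M_{i_0}}\ge d/(2N)$. The first event has probability at most $e^{-d/12}$ by (4). For a fixed $M$, (3) and $d-k_0\le2\sqrt m$ give $P\{B_M\ge d/(2N)\}\le2^{\sqrt m}e^{-d/12}$. Proposition 3(1) then bounds the probability of the second event by $e^{-d/12+C\Delta}$. Since $H(c)\le H(2)<1/12$, this suffices.

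(3) Disjoint subsamples give mutually orthogonal subspaces, which are rotated jointly in the reduction of Section 2.1. No miss occurs with an empty model. Fix $i$ and $1\le k\le q$ with $k<d$, and condition on the first $k$ subspaces. They determine the first $k$ inclusions. If $Y$ is their sum, the next subspace is uniform in $Y^\perp$, which has dimension at least $3d$.

Projecting all variables onto $Y^\perp$ leaves $\hat\rho$ unchanged and replaces $\rho^2$ by $\rho_Y^2\le\rho^2/\|P_{Y^\perp}\mathbf x_i\|^2$. A miss therefore implies $\|P_Y\mathbf x_i\|^2>\epsilon$ or $\hat\rho^2>(1-\epsilon)c\rho_Y^2$. Apply (3) to the first event and Proposition 2 to the second, and sum over $i$ and $k$. □

**Corollary 1.** *Let the rule be $\eta'$-patient with $0\le\eta'<\eta$, and let $n\ge Cm\log p$. If each predictor has population variance inflation factor at most $V$ with respect to all the others, then (1) holds.*

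*Proof.* Each test has level at least $p^{-(1+\eta')}$. The two-sided normal tail at $\tau$ is at most $e^{-\tau^2/2}$, so $\tau^2\le2(1+\eta')\log p$. Discarding an important variable is therefore a $c$-miss.

For a set $A$ of at most $m$ other predictors, the residual and total sums of squares of $\mathbf x_j$ are distributed as $\operatorname{Var}(x_j\mid x_A)\chi^2_{N-|A|}$ and $\operatorname{Var}(x_j)\chi^2_N$. So all these sample inflation factors are at most $4V$, except with probability $2p^{m+1}e^{-N/C}\le e^{-m}$. Every test at which a miss can occur is then $4V$-regular, and Theorem 1(2) applies. □

For the choice $\eta'=\eta(1-\eta)/2$ of Lin et al., with $\eta\le1$, we have $c=2/(2-\eta)$ and $H(c)\ge\eta^2/32$. For fixed $p$, part (1) already replaces their $O(1/m)$ by $O(e^{-m\eta^2/32})$ with no condition on the covariance. Their three simulation designs have $V$ bounded independently of $p$, so Corollary 1 gives the full exponent for them whenever $\log p=o(m^{1/4})$ and $n\ge Cm\log p$.

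The proof uses importance only with respect to models of fewer than $m$ earlier candidates. This weaker requirement matters when $p\ge n$, where each predictor typically lies in the span of the others and no variable is important in every model.

## 6 LOWER BOUNDS

In this section $m\to\infty$, and implied constants may depend on the fixed parameters.

**Theorem 2.** *Fix $c\in(1,2]$.*

*(1) For each $m$ there is a Gaussian linear model with $p=3$ such that, for $\tau=1$ and all large $n$, a $c$-miss occurs at a $1$-regular test with probability at least $\exp\{-mH(c)-O(\log m)\}$.*

*(2) Fix $\epsilon>0$ and $\gamma$ with $c\log c-c+1<\gamma\le1/2$. For each $m$ there is a Gaussian linear model with $p=m^{O(1)}$ and, for all large $n$, a rule with the following property. With probability $1-o(1)$, a $c$-miss occurs at an $m^{1/2+\epsilon}$-regular test whose model has at most $\gamma m$ variables.*

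The range of $\gamma$ is nonempty because $2\log2-1<1/2$.

*Proof.* (1) Take independent standard normal factors $e_1,\dots,e_4$. Let $x_1=e_1$, $x_2=e_1+\delta e_2$, $x_3=e_3$ and $y=e_1+e_4$. As $n\to\infty$, $\mathbf x_1$ is included, and the $t$-ratio of $\mathbf x_2$ tends to a standard normal variable independent of the subsample. If then $\delta\to0$, the ratio $\hat\rho^2/\rho^2$ tends to $\chi^2_{d-1}/\chi^2_d$, with independent numerator and denominator.

A $c$-miss occurs if $c<t^2<c+1/m<\hat\rho^2/\rho^2$. The condition on $t$ has probability of order $1/m$. The other condition has limiting probability at least $\exp\{-mH(c)-O(\log m)\}$. To see this, integrate the Beta$((d-1)/2,d/2)$ density over an interval of length $1/m$ at distance $O(1/m)$ from $c/(1+c)$; there the density equals $m^{O(1)}\{4c/(1+c)^2\}^{m/2}$.

(2) Each inclusion will turn the residual of a target variable slightly, toward a direction that the subsample overweights.

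*Step 1: the limit of large $n$.* Let the predictors be linear combinations of independent standard normal factors, and identify them with their coefficient vectors. The centered subsample of the factors is a standard Gaussian matrix $G$ with $d$ rows. Let $y$ be a generic combination of the predictors plus independent noise, so that its partial correlation with a candidate is nonzero whenever $\rho>0$.

For fixed $m$ and $n\to\infty$, the finitely many values of $\rho$ and $t/\sqrt n$ converge to population values. Deterministic critical values can thus make the bounds $b(i,M)$ in (2) converge to any prescribed nonnegative numbers where $\rho>0$. Ties have probability zero in the run below. It suffices to work in this limit and prescribe $b$ directly.

*Step 2: the candidates.* Put $q=\lfloor\gamma m\rfloor-1$, $\alpha=\min(\epsilon,0.1)/10$, $r=\lceil5/\alpha\rceil$, $\delta=m^{-1/4-2\alpha}$ and $\Lambda=m^{-1/2+\alpha}$. The factors are $e_*$, $e_0$ and $e_{l,0},\dots,e_{l,r}$ for $l=1,\dots,q$.

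The stream consists of $e_0$, then $q$ rounds, then the target $e_*$. Candidates in round $l$ have the form

$$x=m^\alpha e_0+v+\phi e_*,\qquad v=e_{l,0}+h,$$

with $h$ in the unit ball of $\operatorname{span}(e_{l,1},\dots,e_{l,r})$.

Let $\phi$ and a *level* $s$ each range over $m^{-2}\mathbb Z\cap[-1,1]$. Give each pair $(s,\phi)$ its own coset of $\lceil m^\alpha\rceil\delta\mathbb Z^r$ in $\delta\mathbb Z^r$; there are at least $m^5$ cosets. For each pair, list all $h$ in its coset and in the ball. Order the round by increasing $s$. Then $p=m^{O(1)}$, and distinct candidates in a round have values of $h$ at least $\delta$ apart.

*Step 3: the rule.* The assumption on $\gamma$ says that $\log c+(1-\gamma)/c<1$. Choose $c''>c'>c$ and a small $\kappa>0$ with

$$\log c''+(1-\kappa)(1-\gamma)/c''<1-\kappa . \tag{9}$$

The rule includes $e_0$. At the start of a round, write the residual of $e_*$ on the current model as $\rho_*z$ with $\|z\|=1$, and put $\theta=\phi\rho_*$. The rule includes the first candidate of the round with $|\theta|\le m^{-1/2}\log m$ and

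$$F(h,\phi):=\log(\hat\rho^2/\rho^2)+\Lambda\|h\|^2+\kappa\theta^2<s,$$

and discards the rest of the round. For the target it uses $b=c'\rho^2$, so that $t^2/\tau^2=c'>c$. All these decisions have the form (2).

*Step 4: one round.* Suppose the model has $l$ variables at the start of round $l$. Let $\Pi$ project $\mathbb R^d$ onto the complement of their image under $G$, and set

$$\omega=d-l,\qquad S=\|\Pi Gz\|^2,\qquad Y=S-(1-\kappa)\omega,\qquad g_l=\langle Ge_{l,0},\Pi Gz\rangle/\sqrt S .$$

The vectors $Ge_{l,j}$ are independent of the earlier rounds, so $g_l$ is conditionally standard normal. Let $\tilde O$ hide powers of $\log m$. Gaussian tail bounds show that, with probability $1-o(1)$, the following hold in all rounds:

- the vectors $\Pi Ge_{l,j}$ have Gram matrix $\omega I+\tilde O(\sqrt m)$, and inner products $O(\sqrt{\log m})$ with $\Pi Gz/\sqrt S$;
- the vectors $Ge_*,Ge_0,Ge_{l,0},\dots,Ge_{l,r}$ have Gram matrix $dI+\tilde O(\sqrt m)$;
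- $\|G\|_{\rm op}^2=O(m)$, since there are $O(m)$ factors, and $\sum_lg_l^2\le m$.

Assume inductively that $S\ge(1-\kappa/2)d$ and that $\rho_*$ is bounded below by a constant. Then $Y\ge\kappa d/2$. All error terms below are uniform in $l$.

The residual of $x$ is $u=v+\theta z$, and

$$\frac{\hat\rho^2}{\rho^2}=\frac{A}{\|Gx\|^2/\|x\|^2},\qquad A=\frac{\|\Pi Gu\|^2}{\|u\|^2}.$$

In the allowed range of $\theta$, the bounds above show that $\log(\hat\rho^2/\rho^2)-\log(\omega/d)$ and its first two derivatives in $h$ are $\tilde O(m^{-1/2})$. Also $\partial F/\partial\phi=O(1)$.

Minimize $F$ over the ball and all allowed real $\phi$. The minimum is $\log(\omega/d)+o(1)$, which lies inside the range of levels. Any point within $1/m$ of the minimum value has $\|h\|=\tilde O(m^{-\alpha/2})$. In particular the minimizer is interior in $h$, so the gradient in $h$ vanishes there, while the Hessian in $h$ is $O(\Lambda)$.

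Moving to the nearest allowed grid value of $\phi$ and the nearest point of any coset therefore raises $F$ by

$$O\big(m^{-2}+\Lambda m^{2\alpha}\delta^2\big)=o(1/m).$$

Every level thus offers a nearly minimizing candidate. It follows that a candidate is included, and that it minimizes $F$ to within $o(1/m)$.

Fix its $h$. Put $\bar v=v/\|v\|$, $\bar\omega=\|\Pi G\bar v\|^2$, $\bar g=\langle\Pi G\bar v,\Pi Gz\rangle/\sqrt S$ and $\bar\theta=\theta/\|v\|$. Then $\bar\omega=\omega+\tilde O(\sqrt m)$ and $\bar g=g_l+\tilde O(m^{-\alpha/2})$. Uniformly over allowed $\theta$,

$$\log\frac A{\bar\omega}=\log\frac{\bar\omega+2\bar\theta\sqrt S\,\bar g+\bar\theta^2S}{\bar\omega(1+\bar\theta^2)}=\frac{2\theta\sqrt S\,g_l+\theta^2(S-\omega)}{\omega}+o(1/m).$$

Since $\|x\|\ge m^\alpha$, the derivative of $\log(\|Gx\|^2/\|x\|^2)$ in $\phi$ is $\tilde O(m^{-1/2-\alpha})$. That term varies by only $o(1/m)$ over the allowed range. So the chosen $\theta$ minimizes $(2\theta\sqrt Sg_l+\theta^2Y)/\omega$ to within $o(1/m)$. The exact minimizer $-\sqrt Sg_l/Y$ is allowed, and hence

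$$\log\frac A{\bar\omega}\le-\frac{Sg_l^2}{\omega Y}+o(1/m),\qquad \theta^2=O\Big(\frac{1+g_l^2}m\Big).$$

The new residual direction $z'$ and $u/\|u\|$ form an orthonormal basis of $\operatorname{span}(\bar v,z)$. Let $S'$ be the new value of $S$. Computing the Gram determinant of the image under $\Pi G$ in the two bases gives $AS'=S(\bar\omega-\bar g^2)$. Therefore

$$\log\frac{S'}S\ge-\frac{g_l^2}\omega+\frac{Sg_l^2}{\omega Y}-o(1/m)=\frac{(1-\kappa)g_l^2}{Y}-o(1/m). \tag{10}$$

Initially $S=(1+o(1))d$, so (10) maintains the assumption on $S$. Each round divides $\rho_*^2$ by $1+\bar\theta^2$, and $\sum\theta^2=O(1)$, with a constant that does not depend on the assumed lower bound for $\rho_*$. This closes the induction.

*Step 5: all rounds.* Consider $\Psi=\log(S/d)+(1-\kappa)\omega/S$. It is convex in $\log S$ with slope $Y/S\in(0,1]$, and $\omega$ falls by one in each round. By (10), the increment of $\Psi$ in round $l$ is at least

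$$(1-\kappa)(g_l^2-1)/S-o(1/m).$$

Replace $S$ here by $\max(S,d/2)$, which changes nothing on our event. The main terms then form a martingale with total variance $O(1/m)$. So with probability $1-o(1)$, the final value of $\Psi$ is at least $1-\kappa-o(1)$.

At the end, $\omega/d=1-\gamma+o(1)$, and $\Psi$ increases with $S$ in the range concerned. By (9), $S>c''d$. The target then has $\hat\rho^2/\rho^2=S/\|Ge_*\|^2>c'$ and is discarded. This is a $c$-miss.

It remains to check regularity. Project onto the factors of round $l$. The span of the final model and $e_*$ maps onto the line through the included $v$. Each discarded candidate of that round maps to a point at distance at least $\delta/\sqrt2$ from this line. Its variance inflation factor is thus at most $2(m^{2\alpha}+3)/\delta^2=O(m^{1/2+6\alpha})$, which is below $m^{1/2+\epsilon}$. □

## 7 DISCUSSION

For polynomially many candidates and large $n$, Theorems 1 and 2 locate the point at which one subsample stops being reusable. Below $V=m^{1/2-\epsilon}$, the worst-case probability of a $c$-miss is $\exp\{-(1+o(1))mH(c)\}$, the same as for a single test with a fixed model. At $V=m^{1/2+\epsilon}$, it tends to one. For highly collinear data, Theorem 1(3) shows that moving to a fresh subsample after each inclusion restores an exponential bound.

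The results have three limits. The upper bounds use Gaussianity through rotation invariance, and we have not optimized $C$ or the power of $\log p$. Theorem 2(2) uses a specially designed rule and concerns significance at the time of the test; we do not claim the same failure for patient rules, or for variables that are important in every model. Finally, with no bound on collinearity, a reused subsample must have size of order at least $q$ to serve all rules, while order $q\log(ep/q)$ suffices. Whether that logarithm is needed remains open.
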